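\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{alg}{Algorithm}
\newtheorem{ass}{Assumption}[section]
\newtheorem{defi}{Definition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\tO}{\tilde{\mathcal{O}}}
\newcommand{\Gap}{\operatorname{Gap}}
\newcommand{\step}[1]{\par\noindent\textbf{Step #1}: }

\title{Near-Optimal Second-Order Algorithms for Solving Unbalanced Convex-Concave Minimax Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to logarithmic factors, the second-order oracle complexity of convex-concave minimax problems whose two players differ in curvature or in distance to the solution. Let the gradient be $\ell$-Lipschitz, let the Hessian be $\rho$-Lipschitz, and let a saddle point lie within distance $D$ of the starting point in each block. For a $\mu_x$-strongly convex-$\mu_y$-strongly concave problem with $\mu_x\leqslant\mu_y$, reaching a duality gap $\epsilon\leqslant\mu_xD^2$ takes
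$\tilde\Theta\big(1+(\rho D/\mu_x)^{2/7}+(\rho D/\sqrt{\mu_x\mu_y})^{2/5}\big)$
oracle calls. For a convex-strongly concave problem and $\epsilon\leqslant\mu_yD^2$, it takes
$\tilde\Theta\big(1+(\rho D^3/\epsilon)^{2/7}+(\rho D^2/\sqrt{\mu_y\epsilon})^{2/5}\big)$
calls, so the leading term as $\epsilon\to0$ contains no power of the condition number. Both results are cases of one formula, which covers arbitrary moduli, arbitrary distances in the two blocks, and oracles of every order $p\geqslant2$. The upper bound is attained by a deterministic algorithm on any closed convex sets, and it depends on $\ell$ only through logarithms. The lower bound holds in high dimension when $\ell$ is large enough, which in the two cases above means $\ell\geqslant\max\{\rho D,\mu_y\}$. It applies to randomized algorithms on Euclidean balls and to deterministic algorithms without constraints.
\end{abstract}

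\section{Introduction}
The subject of this paper is the minimax problem
\begin{equation}\label{P}
\min_{x\in X}\max_{y\in Y} f(x,y),
\end{equation}
where $X\subseteq\R^n$ and $Y\subseteq\R^m$ are closed convex sets, possibly the whole spaces. The function $f$ is $\mu_x$-strongly convex in $x$ and $\mu_y$-strongly concave in $y$, and either modulus may be zero. In applications such as penalized adversarial learning and regularized Lagrangian methods, the two moduli come from different sources and can be of very different sizes.

When $\mu_y>0$, the usual second-order approach minimizes the value function $P(x)=\max_y f(x,y)$. Suppose that there are no constraints, that $\nabla f$ is $\ell$-Lipschitz and that $\nabla^2f$ is $\rho$-Lipschitz. Then $\nabla^2P$ is $\mathcal O(\rho\kappa^3)$-Lipschitz, where $\kappa=\ell/\mu_y$. Without convexity in $x$, cubic regularization \cite{LLC,CHL} and the gradient norm regularization of Wang and Xu \cite{WX} find approximate second-order stationary points of $P$ in $\tO(\rho^{1/2}\kappa^{3/2}\epsilon^{-3/2})$ iterations. The exponent of $\kappa$ was recently lowered to $3/4$ and shown to be optimal \cite{ZCLL}; see also \cite{ZZW}. A power of the condition number is therefore unavoidable in the nonconvex case.

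When $f$ is convex in $x$, the two extreme cases are understood. Write $D$ for the distance to a solution. Convex minimization has second-order complexity $\Theta((\rho D^3/\epsilon)^{2/7})$ \cite{MS13,ASS,KGa}. General convex-concave problems have complexity $\tilde\Theta((\rho D^3/\epsilon)^{2/5})$ \cite{CZL,ZCP,LZZ}. These results do not say what happens in between. For a convex-strongly concave problem, the optimal method for monotone operators ignores $\mu_y$ and pays $\epsilon^{-2/5}$, while an optimal convex method applied to $P$ pays $\kappa^{6/7}\epsilon^{-2/7}$. For first-order methods the corresponding question has a well-known answer, namely $\tilde\Theta(\ell/\sqrt{\mu_x\mu_y})$ \cite{LJJ,ZHZ,KGb}. To our knowledge, no matching bounds of this kind were known for second-order methods.

\subsection{Contributions}
We give such bounds for every order $p\geqslant2$. Suppose that the $p$th derivative of $f$ is $L_p$-Lipschitz, so that $L_2=\rho$. Suppose that a saddle point lies within distances $D_x$ and $D_y$ of the starting point in the two blocks, and put $D=\max\{D_x,D_y\}$. For a target duality gap $\epsilon$, let
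\[
E_x=\epsilon+\mu_xD_x^2,\qquad E_y=\epsilon+\mu_yD_y^2,
\]
and define
\begin{equation}\label{Q}
Q_x=\left(\frac{L_pD_x^{p+1}}{E_x}\right)^{\frac{2}{3p+1}}
+\left(\frac{L_pD_x^{p}D_y}{\sqrt{E_x(E_x+E_y)}}\right)^{\frac{2}{3p-1}},
\qquad Q=Q_x+Q_y,
\end{equation}
where $Q_y$ is obtained from $Q_x$ by exchanging $x$ and $y$.

We first propose a regularized accelerated proximal Newton (RAPN) algorithm. It reaches duality gap $\epsilon$ with $\tO(1+Q)$ calls to a $p$th-order oracle (Theorem \ref{upper}). The constant $\ell$ enters only through logarithms. For $p=2$ and no constraints, each call is followed by at most one linear system of Levenberg-Marquardt type. No line search, eigenvalue computation or function value is used.

We then prove that $\Omega(Q)$ calls are necessary, provided that $Q$ exceeds a constant, the dimension is large, and $\ell\geqslant\max\{L_pD^{p-1},\mu_x,\mu_y\}$ (Theorem \ref{lower}). The bound holds for all randomized algorithms when $X$ and $Y$ are balls, and for all deterministic algorithms when there are no constraints.

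Table \ref{tab} lists three cases. The third row is the second-order counterpart of the rate $\ell/\sqrt{\mu_x\mu_y}$. The second row shows that, for small $\epsilon$, a strongly concave opponent adds only a lower-order term to the cost of convex minimization.

\begin{table}[ht]
\centering
\small
\caption{Second-order oracle complexity, omitting logarithmic factors and an additive constant. The last column is tight under the conditions of Theorem \ref{lower}.}\label{tab}
\medskip
\renewcommand{\arraystretch}{1.7}
\begin{tabular}{l|c|c}\hline
Problem class & Monotone operator bound \cite{ZCP} & This paper\\\hline
$\mu_x=\mu_y=0$, \ $D_x\geqslant D_y$
& $\big(\frac{\rho D_x^3}{\epsilon}\big)^{2/7+4/35}=\big(\frac{\rho D_x^3}{\epsilon}\big)^{2/5}$
& $\big(\frac{\rho D_x^3}{\epsilon}\big)^{2/7}+\big(\frac{\rho D_x^2D_y}{\epsilon}\big)^{2/5}$\\
$\mu_x=0$, \ $D_x=D_y$, \ $\epsilon\leqslant\mu_yD^2$
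& $\big(\frac{\rho D^3}{\epsilon}\big)^{2/5}$
& $\big(\frac{\rho D^3}{\epsilon}\big)^{2/7}+\big(\frac{\rho D^2}{\sqrt{\mu_y\epsilon}}\big)^{2/5}$\\
$\mu_x\leqslant\mu_y$, \ $D_x=D_y$, \ $\epsilon\leqslant\mu_xD^2$
& $\big(\frac{\rho D}{\mu_x}\big)^{2/5}$ (with restarts)
& $\big(\frac{\rho D}{\mu_x}\big)^{2/7}+\big(\frac{\rho D}{\sqrt{\mu_x\mu_y}}\big)^{2/5}$\\\hline
\end{tabular}
\end{table}

The upper bound rests on the following observation. When an accelerated proximal point method is applied to the player with less curvature, its potential function also bounds the sum of the squared movements of the other player. The subproblems can thus be started close to their solutions in both blocks, and the cost of a higher-order solver falls polynomially with that distance. The lower bound uses a convex-concave function of two scalars that vanishes near the origin and agrees with a shifted bilinear function far out in the positive quadrant. With it we hide the classical bilinear chain from derivatives of every order.

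\subsection{Related Works}
For monotone operators, the Newton proximal extragradient method \cite{MS12} needs $\tO(\epsilon^{-2/3})$ second-order calls. Strongly monotone and higher-order versions appear in \cite{OKDG,LJ}. The lower bound $\Omega(\epsilon^{-2/3})$ of \cite{LJ}, which is quoted in \cite{WX}, concerns a restricted class of algorithms. Chen et al.\ \cite{CLLZ,CZL} obtained $\tO(\epsilon^{-4/(3p+1)})$ for minimax problems by nesting accelerated methods for the two players, which multiplies their costs. Lower bounds with exponent $2/(3p-1)$ were proved in \cite{CZL,LZZ}, and Zhang et al.\ \cite{ZCP} attained this exponent for monotone variational inequalities. These three papers are the closest to ours. The balanced case of our theorems is theirs, and the case with only one player is due to \cite{MS13,ASS,KGa}.

Several of our tools are borrowed. The outer iteration is the accelerated proximal point method \cite{MS13,LMH}, which was applied to one player of a minimax problem in \cite{LJJ,YZKH}. First-order inner solvers depend only logarithmically on their starting distance, so those analyses do not need our summability estimate. Kovalev and Gasnikov \cite{KGa} showed, for minimization, that one can fix the proximal parameters in advance and amortize the inner cost. Our damped step follows Polyak and Tremba \cite{PT}, and our initial regularization is the gradient norm rule of \cite{Mis,WX}. The bilinear chain comes from \cite{OX,ZHZ}, and hiding a chain by a random rotation is standard \cite{WS,CDHS}.

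\medskip
\noindent\textbf{Notation.}
We write $z=(x,y)$ and $Z=X\times Y$. The symbol $\|\cdot\|$ denotes the Euclidean norm and the operator norms it induces. The projection onto $Z$ is $\Pi_Z$, and the normal cone is $\cN_Z$. The \emph{saddle operator} of a function $\phi$ is $(\nabla_x\phi,-\nabla_y\phi)+\cN_Z$. One oracle call at $z\in Z$ returns $f(z),\nabla f(z),\dots,\nabla^pf(z)$. Hidden constants depend only on $p$. The logarithms hidden by $\tO$ are specified in each section. For $\mu>0$ we set
\[
s(\mu)=(\mu/L_p)^{1/(p-1)},\qquad \nu=\frac{2(p-1)}{3p-1}.
\]

\section{An extrapolated proximal Newton algorithm}\label{sec2}
This section builds the solver for our subproblems. These are inclusions $0\in\cG(u)$, where $\cG=G+\cN_Z$ and $G$ is $\mu$-strongly monotone. A \emph{pair} $(u,r)$ consists of a point $u\in Z$ and a residual $r\in\cG(u)$. Each routine returns a pair with $\|r\|\leqslant\delta$, where $\delta$ is a given tolerance. We need a solver whose cost is governed by the distance from its starting point to the solution, although this distance is unknown.

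The basic routine is a damped Newton method. Let $\tilde G_u$ be the Taylor polynomial of $G$ at $u$ of degree $p-1$.

\begin{alg}[Damped Newton method, DN]\label{DN}\leavevmode
\step{1} Input $\cG$, $\mu$, a pair $(u,r)$ and $\delta$.
\step{2} If $\|r\|\leqslant\delta$, return $(u,r)$. Otherwise set $\alpha=\min\{1,\mu s(\mu)/(2\|r\|)\}$ and $t=\alpha\|r\|/\mu$.
\step{3} Find $w\in Z$ and $\xi\in\cN_Z(w)$ such that
\begin{equation}\label{newton}
\|w-u\|\leqslant t,\qquad \|\tilde G_u(w)+\xi-(1-\alpha)r\|\leqslant L_pt^p/p!.
\end{equation}
\step{4} Replace $(u,r)$ by $(w,G(w)+\xi)$ and go to Step 2.
\end{alg}

Step 3 needs no further oracle call. For $p=2$ one can solve the linearized inclusion $(1-\alpha)r\in\tilde G_u(w)+\cN_Z(w)$. Without constraints this is the linear system $\nabla G(u)(w-u)=-\alpha r$. For $p\geqslant3$ we count oracle calls only and make no claim about the arithmetic cost of \eqref{newton}.

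The cost of DN depends on the initial residual, which can be large even near the solution. The following wrapper removes this dependence from any routine $\cA$. For $p=2$, its first modulus $\lambda_J$ is of order $\max\{\mu,\sqrt{\rho\|G(u)\|}\}$.

\begin{alg}[Continuation, Cont($\cA$)]\label{Cont}\leavevmode
\step{1} Input $\cG$, $\mu$, a point $u\in Z$ and $\delta$. Put $\lambda_j=2^j\mu$ and $\delta_0=\min\{\delta,\mu s(\mu)\}$. Let $J\geqslant0$ be the least integer with $\lambda_Js(\lambda_J)\geqslant\|G(u)\|$.
\step{2} For $j=J,\dots,0$, apply $\cA$ to $\cG_j=\cG+(\lambda_j-\mu)(\cdot-u)$ with modulus $\lambda_j$ and tolerance $\delta_0$, and call the output $(u_j,r_j)$. The input pair is $(u,G(u))$ if $j=J$, and $(u_{j+1},\,r_{j+1}-\lambda_j(u_{j+1}-u))$ otherwise.
\step{3} Return $(u_0,r_0)$.
\end{alg}

The third routine is a proximal point method. It predicts each proximal point by an explicit step.

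\begin{alg}[Extrapolated proximal Newton method, EPN]\label{EPN}\leavevmode
\step{1} Input $\cG$, $\mu$, a pair $(u_0,r_0)$ and $\delta$. Set $k=0$ and
\[
T=\max\Big\{1,\Big(\frac{\|r_0\|}{\mu s(\mu)}\Big)^{\nu}\Big\},\qquad\gamma=\mu T,\qquad\tau=\frac{\delta}{4\sqrt T}.
\]
\step{2} If $\|r_k\|\leqslant\delta$, return $(u_k,r_k)$.
\step{3} Apply Cont(DN) to $\cG+\gamma(\cdot-u_k)$ with modulus $\gamma$, starting point $\Pi_Z(u_k-r_k/\gamma)$ and tolerance $\tau$. Call the output $(u_{k+1},e_k)$.
\step{4} Set $r_{k+1}=e_k-\gamma(u_{k+1}-u_k)$, increase $k$ by one and go to Step 2.
\end{alg}

\subsection{Complexity analysis}
\begin{ass}\label{assG}
On $Z$, the map $G$ is $\mu$-strongly monotone and $\ell_G$-Lipschitz, and its derivative of order $p-1$ is $L_p$-Lipschitz. One oracle call gives $G$ and its first $p-1$ derivatives at a point.
\end{ass}

Under this assumption every inclusion $r\in\cG(u)$ has a unique solution. Any two pairs satisfy $\|u-u'\|\leqslant\|r-r'\|/\mu$. We write $u^*$ for the zero of $\cG$.

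In this section $\tO$ hides powers of $\log\Gamma$, where
\[
\Gamma=2+\frac{\ell_G}{\mu}+\frac{\|G(u)\|+\|r\|}{\min\{\delta,\mu s(\mu)\}}
\]
is formed from the input of the routine, with $r=0$ for Cont. We say that a routine started from a pair has \emph{exponent} $\beta$ if it uses $\tO\big(1+(\|r\|/(\mu s(\mu)))^\beta\big)$ oracle calls whenever Assumption \ref{assG} holds.

\begin{lem}\label{lemDN}
DN is well defined and has exponent $1$.
\end{lem}
\begin{proof}
Taylor's theorem gives $\|G(w)-\tilde G_u(w)\|\leqslant L_p\|w-u\|^p/p!$. The solution of $(1-\alpha)r\in\cG(w)$ satisfies $\|w-u\|\leqslant t$, so it satisfies \eqref{newton} with $\xi=(1-\alpha)r-G(w)$. For $p=2$, the solution of the linearized inclusion also satisfies \eqref{newton}, because $\tilde G_u$ is $\mu$-strongly monotone on $Z$.

Since $t\leqslant s(\mu)/2$, we have $L_pt^{p-1}\leqslant\mu/2$. Any $(w,\xi)$ satisfying \eqref{newton} therefore obeys
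\[
\|G(w)+\xi\|\leqslant(1-\alpha)\|r\|+2L_pt^p/p!\leqslant(1-\alpha)\|r\|+\mu t/2=(1-\alpha/2)\|r\|.
\]
Each iteration thus halves the residual norm or lowers it by at least $\mu s(\mu)/4$. For an input with $\|r\|>\delta$, there are at most $4\|r\|/(\mu s(\mu))+\log_2(\|r\|/\delta)+1$ iterations.
\end{proof}

\begin{lem}\label{lemCont}
If $\cA$ has exponent $\beta\in(0,1]$, then Cont($\cA$) uses $\tO\big(1+(\|u-u^*\|/s(\mu))^\beta\big)$ oracle calls.
\end{lem}
\begin{proof}
Let $d=\|u-u^*\|$, and let $u_j^*$ be the zero of $\cG_j$. For $j\geqslant1$, monotonicity of $\cG$ gives $\langle u-u_j^*,u_j^*-u^*\rangle\geqslant0$. Hence $\|u_j^*-u\|\leqslant d$ for all $j$, and $\|u_j-u\|\leqslant d+\delta_0/\lambda_j$.

At stage $J$ the input residual has norm at most $\lambda_Js(\lambda_J)$. At a stage $j<J$ its norm is at most $\lambda_jd+2\delta_0$, and
\[
\frac{\lambda_jd+2\delta_0}{\lambda_js(\lambda_j)}\leqslant\frac{d}{s(\mu)}+2 .
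\]
Moreover, $2^J\leqslant2\Gamma$ and $d\leqslant\|G(u)\|/\mu$. Since $G$ is Lipschitz, the value of $\Gamma$ for each call to $\cA$ is at most a fixed power of its value for Cont($\cA$). Summing over the $\mathcal O(\log\Gamma)$ stages proves the claim.
\end{proof}

\begin{lem}\label{lemEPN}
EPN has exponent $\nu$.
\end{lem}
\begin{proof}
We may assume that $\|r_0\|>\delta$. Put $\Delta_k=r_{k+1}-r_k$. We have $r_{k+1}\in\cG(u_{k+1})$ and $\gamma(u_{k+1}-u_k)=e_k-r_{k+1}$. Strong monotonicity therefore gives
\[
\langle\Delta_k,e_k-r_{k+1}\rangle\geqslant\|r_{k+1}-e_k\|^2/T .
\]
If $\|r_{k+1}\|>\delta$, then $\|e_k\|\leqslant\|r_{k+1}\|/(4\sqrt T)$, and so
\begin{align}
\|r_k\|^2&=\|r_{k+1}\|^2+\|\Delta_k\|^2-2\langle\Delta_k,r_{k+1}\rangle\nonumber\\
&\geqslant\|r_{k+1}\|^2+\tfrac12\|\Delta_k\|^2+\tfrac2T\|r_{k+1}-e_k\|^2-2\|e_k\|^2
\geqslant\big(1+\tfrac1T\big)\|r_{k+1}\|^2+\tfrac12\|\Delta_k\|^2.\label{epn1}
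\end{align}
The method thus stops after $K=\tO(T)$ iterations, and $\|r_k\|\leqslant\|r_0\|$ throughout. Summing \eqref{epn1}, and using $\|\Delta_{K-1}\|\leqslant2\|r_0\|$ for the last iteration, we get $\sum_k\|\Delta_k\|^2\leqslant6\|r_0\|^2$.

Let $d_k$ be the distance from the starting point in Step 3 to the exact solution of that subproblem. That solution is within $\tau/\gamma$ of $u_{k+1}$, and $u_{k+1}-(u_k-r_k/\gamma)=(e_k-\Delta_k)/\gamma$. Since projection is nonexpansive, $d_k\leqslant(\|\Delta_k\|+2\tau)/\gamma$. By the Cauchy--Schwarz inequality,
\[
\sum_{k<K}d_k\leqslant\frac{\sqrt{6K}\,\|r_0\|+2K\tau}{\gamma}=\tO\Big(\frac{\|r_0\|}{\mu\sqrt T}\Big).
\]

All starting points lie within $3\|r_0\|/\mu$ of $u_0$, and $T\leqslant\Gamma$. The inner values of $\Gamma$ are therefore bounded by a fixed power of the outer one. By Lemmas \ref{lemDN} and \ref{lemCont}, the total cost is $\tO(K+\sum_kd_k/s(\gamma))$. Finally,
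\[
s(\gamma)=s(\mu)T^{1/(p-1)},\qquad \frac{\|r_0\|}{\mu s(\mu)}\leqslant T^{1/\nu}=T^{3/2+1/(p-1)} .
\]
Hence the total cost is $\tO(T)$.
\end{proof}

Combining Lemmas \ref{lemCont} and \ref{lemEPN} gives the solver we need.

\begin{thm}\label{inner}
Under Assumption \ref{assG}, Cont(EPN) started at $u$ returns a pair with residual norm at most $\delta$ after $\tO\big(1+(\|u-u^*\|/s(\mu))^\nu\big)$ oracle calls. It does not use the value of $\|u-u^*\|$.
\end{thm}

\begin{rem}
We have $(d/s(\mu))^\nu=(L_pd^{p-1}/\mu)^{2/(3p-1)}$. This is the rate of \cite{ZCP}, and we claim no novelty for it. We included a proof because the next section needs the bound in terms of the unknown distance.
\end{rem}

\section{A regularized accelerated proximal Newton algorithm}
We now turn to \eqref{P}. The algorithm has two components.
\begin{itemize}
\item An accelerated proximal point method solves a strongly convex-strongly concave problem from a point with a small residual. It adds curvature to the weaker player only.
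\item An outer loop regularizes \eqref{P} and halves the regularization at each stage. This keeps the starting residuals small.
\end{itemize}
In the first component, residuals of a saddle operator are written $r=(g,-h)$. Without constraints, $g$ and $h$ are the two partial gradients.

\begin{alg}[Accelerated proximal Newton method, APN]\label{APN}\leavevmode
\step{1} Input a $\lambda_x$-strongly convex-$\lambda_y$-strongly concave function $\phi$, a pair $(z^0,r^0)$ for its saddle operator, and $E,\delta>0$. If $\lambda_x>\lambda_y$, exchange the players and replace $\phi$ by $-\phi$. Set $k=0$, $v^0=x^0$, $a=\sqrt{E/\lambda_x}$, $b=\sqrt{E/\lambda_y}$, and
\[
T=\min\Big\{\frac ab,\ \max\Big\{1,\Big(\frac{L_pa^{p+1}}{E}\Big)^{\frac2{3p+1}}\Big\}\Big\},\quad
\gamma=\lambda_xT^2,\quad\theta=\frac1{2T},\quad\tau=\sqrt\theta\min\Big\{\frac\delta{12},\sqrt{\gamma E}\Big\}.
\]
\step{2} Set $w^k=(x^k+\theta v^k)/(1+\theta)$. Apply Cont(EPN) to the saddle operator of $\phi+\frac\gamma2\|x-w^k\|^2$ with modulus $\gamma$, starting point $(\Pi_Xw^k,y^k)$ and tolerance $\tau$. Call the output $(z^{k+1},e^k)$.
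\step{3} Set
\[
r^{k+1}=(g^{k+1},-h^{k+1})=e^k-\gamma(x^{k+1}-w^k,0),\qquad
v^{k+1}=(1-\theta)v^k+\theta\big(x^{k+1}-g^{k+1}/\lambda_x\big).
\]
\step{4} If $\|r^{k+1}\|\leqslant\delta$, return $(z^{k+1},r^{k+1})$. Otherwise increase $k$ by one and go to Step 2.
\end{alg}

Since $1\leqslant T\leqslant a/b$, we have $\lambda_x\leqslant\gamma\leqslant\lambda_y$. The operator in Step 2 is therefore $\gamma$-strongly monotone.

For the outer loop, let $M=\operatorname{diag}(D_x^{-2}I,D_y^{-2}I)$, $\|z\|_M^2=z^\top Mz$ and $\|r\|_*^2=r^\top M^{-1}r$. Given the starting point $z_0=(x_0,y_0)$ and $E>0$, define
\[
f_E(x,y)=f(x,y)+\frac{E}{2D_x^2}\|x-x_0\|^2-\frac{E}{2D_y^2}\|y-y_0\|^2 .
\]
Its moduli are $\lambda_x=\mu_x+E/D_x^2$ and $\lambda_y=\mu_y+E/D_y^2$.

\begin{alg}[Regularized APN method, RAPN]\label{RAPN}\leavevmode
\step{1} Input $z_0\in Z$ and $L_p,\mu_x,\mu_y,D_x,D_y,\epsilon$. Set $z=z_0$ and $r=(\nabla_xf(z_0),-\nabla_yf(z_0))$. Set $E=2^J\epsilon/10$, where $J\geqslant0$ is the least integer for which $E\geqslant\|r\|_*$.
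\step{2} Apply APN to $f_E$ with the pair $(z,r)$, the scale $E$ and $\delta=E/(2D)$. Replace $(z,r)$ by the output.
\step{3} If $E=\epsilon/10$, return $z$. Otherwise halve $E$, then replace $r$ by $r-EM(z-z_0)$, and go to Step 2.
\end{alg}

\subsection{Complexity analysis}
\begin{ass}\label{assf}
The function $f$ is $p$ times continuously differentiable near $Z$, where $p\geqslant2$, and the following hold on $Z$.
\begin{enumerate}
\item[(i)] $f$ is $\mu_x$-strongly convex in $x$ and $\mu_y$-strongly concave in $y$, with $\mu_x,\mu_y\geqslant0$.
\item[(ii)] $\nabla f$ is $\ell$-Lipschitz and $\nabla^pf$ is $L_p$-Lipschitz, with $L_p>0$ and $\ell\geqslant\max\{\mu_x,\mu_y\}$.
\item[(iii)] There is a saddle point $z^*$ with $\|x^*-x_0\|\leqslant D_x$ and $\|y^*-y_0\|\leqslant D_y$, where $D_x,D_y>0$.
\end{enumerate}
\end{ass}

\begin{defi}
The duality gap of $z\in Z$ is
\[
\Gap(z)=\max_{y'\in Y,\ \|y'-y_0\|\leqslant D_y}f(x,y')-\min_{x'\in X,\ \|x'-x_0\|\leqslant D_x}f(x',y).
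\]
\end{defi}
This is the usual gap when $X$ and $Y$ lie in the two balls. From now on $\tO$ hides powers of $\log\Lambda$, where
\[
\Lambda=2+\frac{D}{\min\{D_x,D_y\}}+\frac{\|\nabla f(z_0)\|D+\ell D^2+L_pD^{p+1}}{\epsilon}.
\]

We begin with a two-point inequality. Its last term is the one that controls the second player.

\begin{lem}\label{twopoint}
Let $\phi$ be $\lambda_x$-strongly convex and $\lambda_y$-strongly concave, with $\lambda_y>0$. Any two pairs $(z,(g,-h))$ and $(z',(g',-h'))$ for its saddle operator satisfy
\[
\phi(z')+\frac{\|h'\|^2}{\lambda_y}\geqslant\phi(z)+\langle g,x'-x\rangle+\frac{\lambda_x}2\|x'-x\|^2+\frac{\lambda_y}4\|y'-y\|^2 .
\]
\end{lem}
\begin{proof}
Strong convexity and the definition of the normal cone give
\[
\phi(x',y)\geqslant\phi(z)+\langle g,x'-x\rangle+\tfrac{\lambda_x}2\|x'-x\|^2 .
\]
In the same way,
\[
\phi(x',y)\leqslant\phi(z')+\langle h',y-y'\rangle-\tfrac{\lambda_y}2\|y-y'\|^2
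\leqslant\phi(z')+\|h'\|^2/\lambda_y-\tfrac{\lambda_y}4\|y-y'\|^2 .\qedhere
\]
\end{proof}

For a run of APN, let $\bar z=(\bar x,\bar y)$ be the saddle point of $\phi$. Define
\begin{gather*}
\Psi_k=\phi(z^k)-\phi(\bar z)+\frac{\|h^k\|^2}{\lambda_y},\qquad
\Phi_k=\Psi_k+\frac{\lambda_x}2\|v^k-\bar x\|^2,\\
d_k^2=\|x^{k+1}-w^k\|^2+\|y^{k+1}-y^k\|^2 .
\end{gather*}
Lemma \ref{twopoint} with $z=\bar z$ and $z'=z^k$ shows that
\begin{equation}\label{psi}
\Psi_k\geqslant\tfrac{\lambda_x}2\|x^k-\bar x\|^2+\tfrac{\lambda_y}4\|y^k-\bar y\|^2\geqslant0 .
\end{equation}

\begin{lem}\label{potential}
The iterates of APN satisfy
$\displaystyle \Phi_{k+1}\leqslant(1-\theta)\Phi_k-\frac\gamma8d_k^2+\frac{2\tau^2}{\gamma}$.
\end{lem}
\begin{proof}
Write $g=g^{k+1}$, $\Delta=x^{k+1}-w^k$ and $e^k=(e_x,e_y)$. Then $g=e_x-\gamma\Delta$ and $h^{k+1}=-e_y$. Apply Lemma \ref{twopoint} with $z=z^{k+1}$ twice: with $z'=z^k$ and weight $1-\theta$, and with $z'=\bar z$ and weight $\theta$. Since $(1-\theta)\lambda_y\geqslant\gamma/2$, we obtain
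\begin{align*}
\phi(z^{k+1})-\phi(\bar z)\leqslant{}&(1-\theta)\Psi_k+\langle g,x^{k+1}-(1-\theta)x^k-\theta\bar x\rangle\\
&-\frac{\theta\lambda_x}2\|x^{k+1}-\bar x\|^2-\frac\gamma8\|y^{k+1}-y^k\|^2 .
\end{align*}
Put $\hat v=(1-\theta)v^k+\theta x^{k+1}$, so that $v^{k+1}=\hat v-\theta g/\lambda_x$. By convexity of the squared norm, and because $\theta^2/(2\lambda_x)=1/(8\gamma)$,
\[
\frac{\lambda_x}2\|v^{k+1}-\bar x\|^2\leqslant\frac{(1-\theta)\lambda_x}2\|v^k-\bar x\|^2+\frac{\theta\lambda_x}2\|x^{k+1}-\bar x\|^2-\theta\langle g,\hat v-\bar x\rangle+\frac{\|g\|^2}{8\gamma}.
\]
The definition of $w^k$ gives $x^{k+1}-(1-\theta)x^k-\theta\hat v=(1-\theta^2)\Delta$. Adding the two inequalities yields
\[
\Phi_{k+1}\leqslant(1-\theta)\Phi_k+(1-\theta^2)\langle g,\Delta\rangle+\frac{\|g\|^2}{8\gamma}-\frac\gamma8\|y^{k+1}-y^k\|^2+\frac{\|e_y\|^2}{\lambda_y}.
\]
Now
\[
\langle g,\Delta\rangle\leqslant-\frac{3\gamma}4\|\Delta\|^2+\frac{\|e_x\|^2}{\gamma},\qquad
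\frac{\|g\|^2}{8\gamma}\leqslant\frac\gamma4\|\Delta\|^2+\frac{\|e_x\|^2}{4\gamma}.
\]
The claim follows from $1-\theta^2\geqslant3/4$, $\lambda_y\geqslant\gamma$ and $\|e^k\|\leqslant\tau$.
\end{proof}

To state the cost of one stage of RAPN, define for $E>0$
\[
R_x=D_x\sqrt{\frac{E}{E+\mu_xD_x^2}},\qquad R_y=D_y\sqrt{\frac{E}{E+\mu_yD_y^2}} .
\]
The numbers $a$ and $b$ of APN applied to $f_E$ are $a=\max\{R_x,R_y\}$ and $b=\min\{R_x,R_y\}$. Put
\begin{equation}\label{q}
q(E)=\Big(\frac{L_pa^{p+1}}{E}\Big)^{\frac2{3p+1}}+\Big(\frac{L_pa^pb}{E}\Big)^{\frac2{3p-1}} .
\end{equation}

\begin{lem}\label{stage}
Suppose that Assumption \ref{assf} holds. If a call to APN in Step 2 of RAPN starts from a pair with $\|r\|_*\leqslant3E$ and $\|z-z_0\|_M\leqslant2$, then it uses $\tO(1+q(E))$ oracle calls.
\end{lem}
\begin{proof}
The hypothesis gives $\|g^0\|^2/\lambda_x+\|h^0\|^2/\lambda_y\leqslant\|r\|_*^2/E\leqslant9E$. By strong monotonicity in the norm weighted by $\lambda_x$ and $\lambda_y$, it follows that $\lambda_x\|x^0-\bar x\|^2\leqslant9E$. Lemma \ref{twopoint} with $z=z^0$ and $z'=\bar z$ then shows that
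\[
\Phi_0\leqslant\langle g^0,x^0-\bar x\rangle+\|h^0\|^2/\lambda_y\leqslant18E .
\]

We first bound the number of iterations. By Lemma \ref{potential} and \eqref{psi}, both $\Phi_k$ and $\gamma d_k^2/8$ are at most $18E(1-\theta)^k+2\tau^2/(\gamma\theta)$. In particular, $\Phi_k\leqslant20E$ and
\[
\gamma^2d_k^2\leqslant144\gamma E(1-\theta)^k+\delta^2/9 .
\]
Since $\|r^{k+1}\|\leqslant\gamma d_k+\tau$, the method stops after $K=\mathcal O(T\log(2+\gamma E/\delta^2))$ iterations.

Next we check the logarithms. Choose units in which $D=\epsilon=1$. Then $E,\lambda_x,\lambda_y,\gamma,\delta,\tau$ and their reciprocals are at most $\Lambda^{\mathcal O(1)}$, and so is $1/s(\gamma)$. By \eqref{psi} and $\Phi_k\leqslant20E$, every starting point in Step 2 of APN is within $\Lambda^{\mathcal O(1)}$ of $z_0$. As $\nabla f$ is Lipschitz, every call to Cont(EPN) has $\Gamma\leqslant\Lambda^{\mathcal O(1)}$. Also $K=\tO(T)$.

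Summing Lemma \ref{potential} gives $\gamma\sum_{k<K}d_k^2\leqslant144E+16K\theta E=\tO(E)$. Let $\hat d_k$ be the distance from the $k$th starting point to the exact solution of the $k$th subproblem. Then $\hat d_k\leqslant d_k+\tau/\gamma$, and so
\begin{equation}\label{sumsq}
\sum_{k<K}\hat d_k^{\,2}=\tO(E/\gamma)=\tO(a^2/T^2).
\end{equation}
Put $W=L_pa^{p+1}/E$. By Theorem \ref{inner}, H\"older's inequality and \eqref{sumsq}, the total cost is
\[
\tO\Big(T+\sum_{k<K}\Big(\frac{\hat d_k}{s(\gamma)}\Big)^{\nu}\Big)
=\tO\Big(T+T^{1-\nu/2}\Big(\frac{a}{Ts(\gamma)}\Big)^{\nu}\Big)
=\tO\Big(T+\Big(\frac WT\Big)^{\frac2{3p-1}}\Big).
\]
The last step uses $\big(a/(Ts(\gamma))\big)^{p-1}=W/T^{p+1}$ and $1-\nu/2=2p/(3p-1)$.

We always have $T\leqslant1+W^{2/(3p+1)}$. If $T=a/b$, then $(W/T)^{2/(3p-1)}$ is the second term of \eqref{q}. Otherwise $W\leqslant T^{(3p+1)/2}$, and $(W/T)^{2/(3p-1)}\leqslant T$.
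\end{proof}

The next lemma identifies the most expensive scale.

\begin{lem}\label{scale}
For every $E\geqslant\epsilon/10$ we have $q(E)=\mathcal O(Q)$. Moreover, $q(2048E_x)=\Omega(Q_x)$ and $q(2048E_y)=\Omega(Q_y)$.
\end{lem}
\begin{proof}
Let $q_x(E)$ be the expression \eqref{q} with $(a,b)$ replaced by $(R_x,R_y)$, and define $q_y(E)$ symmetrically. Then $q=\max\{q_x,q_y\}$, so it suffices to compare $q_x$ with $Q_x$.

Put $A=\mu_xD_x^2$ and $B=\mu_yD_y^2$. For $E\geqslant\epsilon/10$,
\[
E+A\geqslant\frac{E_x}{10},\qquad\frac{(E+A)(E+B)}{E}\geqslant E+A+B\geqslant\frac{E_x+E_y}{20}.
\]
Since $R_x\leqslant D_x$ and $p\geqslant2$, it follows that
\[
\frac{R_x^{p+1}}E\leqslant\frac{D_x^{p+1}}{E+A}\leqslant\frac{10D_x^{p+1}}{E_x},\qquad
\frac{R_x^pR_y}{E}\leqslant\frac{D_x^pD_y\sqrt E}{(E+A)\sqrt{E+B}}\leqslant\frac{\sqrt{200}\,D_x^pD_y}{\sqrt{E_x(E_x+E_y)}} .
\]
Thus $q_x(E)=\mathcal O(Q_x)$. At $E=2048E_x$ we have $R_x\geqslant D_x/\sqrt2$ and $R_y\geqslant D_y\sqrt{E_x/(E_x+E_y)}$. Substituting these bounds gives $q_x(E)=\Omega(Q_x)$.
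\end{proof}

\begin{thm}\label{upper}
Under Assumption \ref{assf}, RAPN uses $\tO(1+Q)$ oracle calls. It returns a point $z$ with $\Gap(z)\leqslant\epsilon$ and $\|z-z_0\|_M\leqslant2$. The saddle operator of $f$ has a residual $\hat r$ at $z$ with $\|\hat r\|_*\leqslant\epsilon/4$.
\end{thm}
\begin{proof}
The saddle operator of $f_E$ is that of $f$ plus $EM(\cdot-z_0)$. Let $z_E$ be its zero. Monotonicity gives $\langle M(z_0-z_E),z_E-z^*\rangle\geqslant0$, so $\|z_E-z_0\|_M\leqslant\|z^*-z_0\|_M\leqslant\sqrt2$.

After Step 2 we have $\|r\|_*\leqslant D\delta=E/2$. The operator is $E$-strongly monotone in $\|\cdot\|_M$, so $\|z-z_E\|_M\leqslant1/2$ and $\|z-z_0\|_M\leqslant2$. After $E$ is halved in Step 3, the new $r$ is a residual for the new operator, and $\|r\|_*\leqslant E+2E$. The hypothesis of Lemma \ref{stage} therefore holds at every stage after the first, and it holds at the first by the choice of $J$. There are $\mathcal O(\log\Lambda)$ stages. Lemmas \ref{stage} and \ref{scale} now give the bound on the number of calls.

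At termination, $\hat r=r-EM(z-z_0)$ is a residual for $f$, and $\|\hat r\|_*\leqslant5E/2=\epsilon/4$. For every $z'\in Z$ admitted in the definition of the gap, convexity and concavity give
\[
f(x,y')-f(x',y)\leqslant\langle\hat r,z-z'\rangle\leqslant\tfrac\epsilon4\,(2+\sqrt2)\leqslant\epsilon .\qedhere
\]
\end{proof}

\section{A matching lower bound}
We show that the cost $q(E)$ of a single stage cannot be avoided. The hard instances are chains that are exactly flat near the origin, so that an oracle call reveals only one new link.

Fix a smooth function $B$ with $B(t)=t$ for $|t|\leqslant1$ and $B(t)=0$ for $|t|\geqslant2$. Then $B''$ vanishes unless $1\leqslant|t|\leqslant2$. We can therefore fix a smooth even function $H$ with the following properties:
\[
H=0\text{ on }[-\tfrac12,\tfrac12],\qquad H''\geqslant\|B\|_\infty|B''|,\qquad H''(t)=0\text{ for }|t|\geqslant3,\qquad c:=H'(3)\geqslant3 .
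\]
Define
\begin{equation}\label{link}
\psi(u,v)=uv-B(u)B(v)+H(u)-H(v).
\end{equation}
We have $\psi_{uu}=H''(u)-B''(u)B(v)\geqslant0$, and similarly $\psi_{vv}\leqslant0$. The function $\psi$ vanishes on $[-\frac12,\frac12]^2$, and each of its derivatives of order at least two is bounded. Moreover,
\begin{equation}\label{far}
\psi_u=v+c,\qquad\psi_v=u-c\qquad\text{for }u,v\geqslant3 .
\end{equation}
Fix also a smooth even convex function $\chi$ that vanishes on $[-\frac12,\frac12]$ and has $\chi'(u)=u-c$ for $u\geqslant c+1$. For example, on $[0,\infty)$ let $\chi''$ be a smooth step from $0$ to $1$ on $[c-1,c+1]$ that is symmetric about $c$.

Let $z_0=0$ and $E>0$. After exchanging the players if necessary, assume that $a=R_x\geqslant R_y=b$. Let $N$ be a positive multiple of $4$. Let $U\in\R^{n\times N}$ and $V\in\R^{m\times N}$ have orthonormal columns $U_i$ and $V_i$. Put
\[
\sigma=\frac{a}{4cN^{3/2}},\qquad\xi=\frac{U^\top x}\sigma,\qquad\eta=\frac{V^\top y}\sigma,\qquad\xi_{N+1}=0,\qquad u_i=\xi_i-\xi_{i+1}.
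\]
The two hard instances are
\begin{align}
f_1(x,y)&=\gamma_1\sigma^2\Big(\sum_{i=1}^N\chi(u_i)-\omega_1\xi_1\Big)+\frac{E}{2a^2}\|x\|^2-\frac{\mu_y}2\|y\|^2,&\gamma_1&=\frac{N^2E}{a^2},\label{f1}\\
f_2(x,y)&=\gamma_2\sigma^2\Big(\sum_{i=1}^N\psi(u_i,\eta_i)-\omega_2\xi_1\Big)+\frac{E}{2a^2}\|x\|^2-\frac{E}{2b^2}\|y\|^2,&\gamma_2&=\frac{NE}{ab}.\label{f2}
\end{align}
The numbers $\omega_1$ and $\omega_2$ are chosen below, independently of $U$ and $V$. The first instance is a variant of the minimization chain of \cite{ASS}. In the second, the nonlinearity acts on differences of the coordinates of $x$ but on the coordinates of $y$ themselves. This asymmetry produces the factor $a^pb$ in \eqref{q}.

\subsection{Complexity analysis}
Let $T_1$ and $T_2$ denote the first and second terms of $q(E)$ in \eqref{q}.

\begin{lem}\label{instance}
Suppose that $\ell\geqslant\max\{L_pD^{p-1},\mu_x,\mu_y\}$. There is a constant $c_1>0$, depending only on $p$, with the following property. Let $f=f_1$ with $N\leqslant c_1T_1$, or let $f=f_2$ with $a/b\leqslant N\leqslant c_1T_2$. Then, for suitable $\omega_1$ or $\omega_2$, the function $f$ satisfies Assumption \ref{assf} on $\R^n\times\R^m$. Its saddle point $z^*$ satisfies
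\begin{equation}\label{fail}
f(x,y^*)-f(z^*)\geqslant E/1024\qquad\text{whenever }|\xi_i|<\tfrac14\text{ for all }i>N/4 .
\end{equation}
\end{lem}
\begin{proof}
The chain terms are convex-concave. Since $E/a^2\geqslant\mu_x$ and $E/b^2\geqslant\mu_y$, part (i) of the assumption holds.

Each coordinate of $\xi$ and $\eta$ occurs in at most two links. Hence $\|\nabla^{p+1}f_j\|\leqslant C\gamma_j\sigma^{1-p}$, with $C$ independent of $N$. We also have $E/a^2\leqslant\gamma_1$ in the first case, and $E/a^2\leqslant E/b^2\leqslant\gamma_2$ in the second. After enlarging $C$, this gives $\|\nabla^2f_j\|\leqslant\max\{C\gamma_j,\mu_y\}$. Direct substitution shows that
\[
\frac{\gamma_1\sigma^{1-p}}{L_p}=(4c)^{p-1}\Big(\frac N{T_1}\Big)^{\frac{3p+1}2},\qquad
\frac{\gamma_2\sigma^{1-p}}{L_p}=(4c)^{p-1}\Big(\frac N{T_2}\Big)^{\frac{3p-1}2}.
\]
For small $c_1$ we thus have $C\gamma_j\sigma^{1-p}\leqslant L_p$, and then $C\gamma_j\leqslant L_pD^{p-1}\leqslant\ell$. This proves part (ii).

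We construct the saddle point by a backward recursion. Set $\xi^*_{N+1}=0$, $\zeta_N=c$, and
\begin{equation}\label{rec}
\xi_i^*=\xi_{i+1}^*+c+\zeta_i\quad(1\leqslant i\leqslant N),\qquad
\zeta_{i-1}=\zeta_i+\xi_i^*/N^2\quad(2\leqslant i\leqslant N).
\end{equation}
We claim that $c\leqslant\zeta_i\leqslant3c$ for all $i$. If this holds for all indices $j\geqslant i$, where $i\geqslant2$, then $0\leqslant\xi_j^*\leqslant4c(N-j+1)$ for these indices. It follows that
\[
c\leqslant\zeta_{i-1}\leqslant c+\frac{4c}{N^2}\cdot\frac{N(N-1)}2\leqslant3c,
\]
which proves the claim. In particular,
\begin{equation}\label{size}
u_i^*=c+\zeta_i\geqslant2c,\qquad2c(N-i+1)\leqslant\xi_i^*\leqslant4cN .
\end{equation}
Let $x^*=\sigma U\xi^*$. Then $\|x^*\|\leqslant4cN^{3/2}\sigma=a\leqslant D_x$.

For $f_1$, take $y^*=0$. We have $\chi'(u_i^*)=\zeta_i$, so stationarity in $\xi_i$ for $i\geqslant2$ reads $\zeta_i-\zeta_{i-1}+\xi_i^*/N^2=0$. This holds by \eqref{rec}.

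For $f_2$, put $\beta=a/(bN)\leqslant1$, $\eta_i^*=\zeta_i/\beta$ and $y^*=\sigma V\eta^*$. Then $\eta_i^*\geqslant3$, so \eqref{far} applies to every link. Stationarity in $\eta_i$, and in $\xi_i$ for $i\geqslant2$, reads
\[
u_i^*-c-\beta\eta_i^*=0,\qquad\eta_i^*-\eta_{i-1}^*+\frac{b}{aN}\,\xi_i^*=0 .
\]
Both equations follow from \eqref{rec}. Also $\|y^*\|\leqslant3c\sqrt N\sigma/\beta\leqslant b\leqslant D_y$.

In either case, choose $\omega_j$ so that the equation for $\xi_1$ holds. The gradient has no component orthogonal to the ranges of $U$ and $V$ at $z^*$. Hence $\nabla f(z^*)=0$, and part (iii) holds.

Finally, \eqref{size} gives $\xi_i^*\geqslant cN/2$ for the $N/2$ indices with $N/4<i\leqslant3N/4$. Under the condition in \eqref{fail},
\[
\|x-x^*\|^2\geqslant\sigma^2\cdot\frac N2\cdot\Big(\frac{cN}4\Big)^2=\frac{a^2}{512}.
\]
The function $f(\cdot,y^*)$ is $(E/a^2)$-strongly convex with minimizer $x^*$. This proves \eqref{fail}.
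\end{proof}

\begin{lem}\label{hide}
Fix one of the two instances, and consider an algorithm that makes at most $N/4-1$ oracle calls and then outputs a point.
\begin{enumerate}
\item[(a)] Suppose that the algorithm is randomized and that its queries and output lie in $\{\|x\|\leqslant D_x,\ \|y\|\leqslant D_y\}$. If $n=m$ exceeds a bound depending only on $N$ and $D/\sigma$, then there are $U,V$ for which the output satisfies the condition in \eqref{fail} with probability at least $2/3$.
\item[(b)] Suppose that the algorithm is deterministic, with unrestricted queries and output. If $n,m\geqslant2N$, then there are $U,V$ for which the output satisfies that condition.
\end{enumerate}
\end{lem}
\begin{proof}
We may assume that exactly $N/4-1$ calls are made, and we treat the output as query number $N/4$. Let $f^{(t)}$ be the instance with all links $i>t$ deleted. It depends only on $U_1,\dots,U_{t+1}$ and $V_1,\dots,V_t$. Consider the simulated run in which query $t$ is answered using $f^{(t)}$. Apart from the random seed, query $t$ then depends only on $U_1,\dots,U_t$ and $V_1,\dots,V_{t-1}$.

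Suppose that every query $t$ of this run satisfies
\begin{equation}\label{small}
|\xi_i|<\tfrac14\quad\text{and}\quad|\eta_i|<\tfrac14\qquad\text{for all }i>t .
\end{equation}
Then the deleted links vanish in a neighborhood of that query. The simulated run coincides with the true run, and the output satisfies the required condition.

For (a), draw $U$ and $V$ independently and uniformly. Condition on the seed and on the columns that determine query $t$. Each column with index $i>t$ is then uniform on the unit sphere of a subspace of dimension at least $n-N$. By concentration on the sphere, each inequality in \eqref{small} fails with probability at most $2\exp(-(n-N)\sigma^2/(32D^2))$. There are at most $2N^2$ inequalities. For large $n$ they all hold with probability at least $2/3$, and averaging over $U$ and $V$ gives a fixed pair with the same property.

For (b), fix $U_1$ at the start. After query $t$, choose $U_{t+1}$ and $V_t$ orthogonal to the earlier columns and to the corresponding blocks of all queries so far. Choose the remaining columns in the same way after the output. Then $\xi_i=\eta_i=0$ in \eqref{small}.
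\end{proof}

\begin{thm}\label{lower}
For each $p\geqslant2$ there are constants $c_p,C_p>0$ with the following property. Suppose that $Q\geqslant C_p$ and $\ell\geqslant\max\{L_pD^{p-1},\mu_x,\mu_y\}$. Let $z_0=0$, and let $n=m$ be large enough in terms of the parameters.
\begin{enumerate}
\item[(a)] Let $X$ and $Y$ be the balls of radii $D_x$ and $D_y$ about the origin. For every randomized algorithm making at most $c_pQ$ oracle calls, there is an $f$ satisfying Assumption \ref{assf} on which the output has $\Gap>\epsilon$ with probability at least $2/3$.
\item[(b)] Let $X=\R^n$ and $Y=\R^m$. For every deterministic algorithm making at most $c_pQ$ oracle calls, there is an $f$ satisfying Assumption \ref{assf} on which the output has $\Gap>\epsilon$.
\end{enumerate}
\end{thm}
\begin{proof}
By Lemma \ref{scale}, one of the scales $E=2048E_x$ and $E=2048E_y$ has $q(E)=\Omega(Q)$. Fix this $E$, and note that $E\geqslant2048\epsilon$. Put $N_j=4\lfloor c_1T_j/4\rfloor$ for $j=1,2$.

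We claim that Lemma \ref{instance} provides an instance with $N=\Omega(q(E))$ when $C_p$ is large enough. If $T_1\geqslant T_2$, use $f_1$ with $N=N_1$. If $T_2>T_1$ and $N_2\geqslant a/b$, use $f_2$ with $N=N_2$. In the remaining case, $a/b>N_2\geqslant c_1T_2/2$, and so
\[
T_1^{(3p+1)/2}=\frac ab\,T_2^{(3p-1)/2}\geqslant\frac{c_1}2\,T_2^{(3p+1)/2}.
\]
Then $T_1=\Omega(T_2)$, and we again use $f_1$ with $N=N_1$.

Choose $c_p$ so that $c_pQ\leqslant N/4-1$. The saddle point lies in the two balls, so it remains a saddle point in case (a). By Lemma \ref{hide} and \eqref{fail}, the output satisfies
\[
\Gap(z)\geqslant f(x,y^*)-f(x^*,y)\geqslant f(x,y^*)-f(z^*)\geqslant2\epsilon .
\]
This holds with probability at least $2/3$ in case (a), and always in case (b).
\end{proof}

Theorems \ref{upper} and \ref{lower} give Table \ref{tab}. They also settle the complexity of minimizing the value function, which is the formulation used in \cite{LLC,CHL,WX}.

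\begin{cor}\label{value}
Consider unconstrained problems satisfying Assumption \ref{assf} with $p=2$, $\mu_x=0$, $\mu_y=\mu>0$ and $D_x=D_y=D$. Let $\epsilon\leqslant\mu D^2$ and $\ell\geqslant\max\{\rho D,\mu\}$. In high dimension, the deterministic oracle complexity of finding $x$ with $P(x)-\min P\leqslant\epsilon$ is
\[
\tilde\Theta\left(1+\Big(\frac{\rho D^3}\epsilon\Big)^{2/7}+\Big(\frac{\rho D^2}{\sqrt{\mu\epsilon}}\Big)^{2/5}\right).
\]
\end{cor}
\begin{proof}
Here $E_x=\epsilon$ and $\mu D^2\leqslant E_y\leqslant2\mu D^2$. Hence $Q_y\leqslant Q_x$, and $1+Q$ has the stated order.

By Theorem \ref{upper}, the partial gradients $g$ and $h$ at the output of RAPN have norm at most $\epsilon/(4D)$, and $\|x-x^*\|\leqslant3D$. Strong concavity gives $P(x)\leqslant f(z)+\|h\|^2/(2\mu)$. Lemma \ref{twopoint} gives $f(z)-f(z^*)\leqslant\langle g,x-x^*\rangle$. Since $\min P=f(z^*)$, we obtain $P(x)-\min P\leqslant\epsilon/32+3\epsilon/4\leqslant\epsilon$.

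For the lower bound, $R_x\geqslant R_y$ at every scale, so the players are not exchanged in \eqref{f1} and \eqref{f2}. The proof of Theorem \ref{lower} then gives $P(x)-\min P\geqslant f(x,y^*)-f(z^*)\geqslant2\epsilon$.
\end{proof}

\begin{rem}
The term $(\rho D^3/\epsilon)^{2/7}$ in Corollary \ref{value} dominates the last term once $\epsilon\leqslant\mu^{7/3}D^{2/3}\rho^{-4/3}$. From then on the complexity equals that of convex minimization up to logarithms, and the factor $\kappa^{6/7}$ of the value function approach disappears.
\end{rem}

\section{Conclusions}
We have shown that the $p$th-order oracle complexity of convex-concave minimax problems is given, up to logarithms, by the quantity $Q$ in \eqref{Q}, for arbitrary moduli and distances of the two players. The lower bound requires high dimension and $\ell\geqslant\max\{L_pD^{p-1},\mu_x,\mu_y\}$. Some condition on $\ell$ is needed, because first-order methods are faster when $\ell$ is small. Without constraints, the lower bound is proved only for deterministic algorithms.

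RAPN has several nested loops, and we have not tested it numerically. It remains open whether a single-loop method attains $Q$ without logarithmic factors, and how the complexity changes when the blocks of the Hessian have separate Lipschitz constants.

\end{document}
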